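# Sheaf Diffusion with a Margin: Stalk Width and Vector Fields on Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion on a suitable cellular sheaf makes the classes of a graph linearly separable for almost all initial conditions. This guarantee allows the features to lie arbitrarily close to the decision boundary. In this paper, we ask when the classes can be separated with a margin that depends on neither the graph nor the initial condition. The answer is governed by vector fields on spheres. Invertible sheaves with $d$-dimensional stalks handle exactly two classes if $d$ is odd, exactly three if $d\equiv2\pmod 4$, and any number if $4\mid d$. For $C\ge4$ classes, the optimal margin is $C/(3C-4)$ when $C$ is at most the Hurwitz–Radon number of $d$, and at most $1/3$ otherwise. A margin above $1/3$ therefore needs exponentially wide stalks. We then show that this cost disappears at small margins: width $O(\log^2C)$ already gives margin $1/\mathrm{polylog}\,C$. The proof constructs $2^{\Omega(\sqrt m)}$ contractions of size $m\times m$ whose pairwise differences all have polynomially bounded inverses. All our bounds hold for any number of feature channels.

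## 1 Introduction

Sheaf Neural Networks [4, 14] transport features along the edges of a graph through linear maps before aggregating them. Their main theoretical support is the notion of *linear separation power* of Bodnar et al. [4], who showed that the right sheaf keeps the classes apart even after infinite diffusion time. Diagonal sheaves separate $C$ classes when the stalk width $d$ is at least $C$, and orthogonal sheaves separate $2d$ classes for $d\in\{2,4\}$. These statements are qualitative. They do not say whether the separation survives a perturbation of the features, however small.

**Contributions.** We add a margin to the definition of linear separation power and study the best margin $\gamma_d(C)$ that $d$-dimensional sheaves can guarantee for $C$ classes. In Section 3, we determine exactly when it is positive and compute every value above $1/3$ (Table 1). Wider stalks can be strictly worse: width $4$ has a positive margin for any number of classes, while width $5$ has none for three. In Section 4, we turn to many classes. For fixed $d$ divisible by four, we find the exponent at which the margin decays to within a factor of two, and exactly for $d\in\{4,8\}$. Finally, we construct bundles of width $O(\log^2 C)$ with inverse polylogarithmic margin. At such a margin, width $\Omega(\log C/\log\log C)$ is necessary. Constructions based on anticommuting matrices, like the one in [4], need width $\exp(\Omega(\log C/\log\log C))$.

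**Table 1:** The optimal margin $\gamma_d(C)$. A star denotes a value in $(0,1/3]$.

| Stalk width | $C=2$ | $3$ | $4$ | $5$ | $6$ | $7$ | $8$ | $9$–$14$ |
|---|---|---|---|---|---|---|---|---|
| $d$ odd | 1 | 0 | 0 | 0 | 0 | 0 | 0 | 0 |
| $d\equiv2 \pmod 4$ | 1 | 1/2 | 0 | 0 | 0 | 0 | 0 | 0 |
| $d\equiv4 \pmod 8$ | 1 | 3/5 | 1/2 | 1/3 | 1/3 | ∗ | ∗ | ∗ |
| $d\equiv8 \pmod{16}$ | 1 | 3/5 | 1/2 | 5/11 | 3/7 | 7/17 | 2/5 | 1/3 |

## 2 Background

**Sheaf Diffusion.** A cellular sheaf $\mathcal F$ of width $d$ on a graph $G=(V,E)$ places a copy of $\mathbb R^d$ on every node and edge, and a restriction map $\mathcal F_{v\trianglelefteq e}\in\mathbb R^{d\times d}$ on every incident pair. A *global section* is a family $(x_v)$ with $\mathcal F_{v\trianglelefteq e}x_v=\mathcal F_{u\trianglelefteq e}x_u$ on every edge $e=(v,u)$. The global sections form the kernel $H^0$ of the sheaf Laplacian
$$(L_{\mathcal F}x)_v=\sum_{e=(v,u)}\mathcal F_{v\trianglelefteq e}^\top(\mathcal F_{v\trianglelefteq e}x_v-\mathcal F_{u\trianglelefteq e}x_u).$$
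Let $D$ be its block diagonal, with blocks $D_v=\sum_{e}\mathcal F_{v\trianglelefteq e}^\top\mathcal F_{v\trianglelefteq e}$, and let $\Delta_{\mathcal F}=D^{-1/2}L_{\mathcal F}D^{-1/2}$. With $f$ channels, node $v$ carries a matrix $X_v\in\mathbb R^{d\times f}$. Under the diffusion $\dot X=-\Delta_{\mathcal F}X$, each channel converges to its orthogonal projection onto $\ker\Delta_{\mathcal F}=D^{1/2}H^0$ [15].

Following [4], $\mathcal H^d$ is the class of sheaves with invertible restriction maps. Its subclasses $\mathcal H^d_{\rm sym}$, $\mathcal H^d_{\rm diag}$ and $\mathcal H^d_{\rm orth}$ require, respectively, $\mathcal F_{v\trianglelefteq e}=\mathcal F_{u\trianglelefteq e}$, diagonal maps and orthogonal maps. Members of the last class are called $O(d)$-bundles. Features and classifier weights carry the Frobenius norm. All other matrices carry the operator norm, and $\sigma_{\min}$ is the smallest singular value.

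**Vector Fields on Spheres.** Write $d=2^{4a+b}k$ with $k$ odd and $0\le b\le3$. The *Hurwitz–Radon number* of $d$ is $\rho(d)=8a+2^b$, and it satisfies $\rho(d)\le2\log_2d+2$. We use two classical theorems.

- **Hurwitz and Radon [17, 20].** There are $\rho(d)-1$ skew-symmetric orthogonal $d\times d$ matrices $\Gamma_1,\dots,\Gamma_{\rho(d)-1}$ that anticommute pairwise.
- **Adams [1, 2].** If every non-trivial real linear combination of $r$ real $d\times d$ matrices is invertible, then $r\le\rho(d)$.

The second holds because $S^{d-1}$ has at most $\rho(d)-1$ pointwise independent tangent vector fields.

## 3 The Margin of Sheaf Diffusion

**Preliminaries.** Let $\mathcal G_C$ be the family of connected graphs whose nodes are split into $C\ge2$ classes, and let $c(v)$ be the class of $v$. As in [4], each class must be separated from the union of the others. Put $y_{ij}=1$ if $i=j$ and $y_{ij}=-1$ otherwise.

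**Definition 1.** Features $(X_v)$ have *margin* $\gamma>0$ if for every class $i$ there are $W_i\in\mathbb R^{d\times f}$ with $\|W_i\|=1$ and $b_i\in\mathbb R$ such that
$$y_{i,c(v)}\big(\langle W_i,X_v\rangle+b_i\big)\ \ge\ \gamma\|X_v\|>0\qquad\text{for all }v\in V.$$

Thus every prediction survives a relative error smaller than $\gamma$ in the features. We use relative error because the limit of diffusion scales with the initial condition and with the degrees.

**Definition 2.** A class of sheaves has *$\gamma$-separation power* over $\mathcal G_C$ if, for each $G\in\mathcal G_C$, it contains a sheaf on $G$ whose diffusion limit has margin $\gamma$ for almost all initial conditions. We write $\gamma_d(C)$ for the supremum of such $\gamma$ for $\mathcal H^d$, and set $\gamma_d(C)=0$ if there is none.

This is Definition 7 of [4] with a margin added. The sheaf may depend on the labelled graph, and the classifier may also depend on the initial condition. We fix $f\ge1$ throughout, and none of our bounds depends on it. Proofs are in the appendices.

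### 3.1 Harmonic Spaces as Families of Matrices

For non-zero vectors $p_1,\dots,p_C$ in a Euclidean space, define
$$\operatorname{mar}(p_1,\dots,p_C)=\min_i\ \max_{\|w\|\le1}\ \min_j\ y_{ij}\frac{\langle w,p_j\rangle}{\|p_j\|}.$$
Our first lemma removes the graph, the biases and the channels from the problem.

**Lemma 3.** *Suppose $\mathcal H\subseteq\mathcal H^d$ has $\gamma$-separation power over $\mathcal G_C$, and let $0<\gamma'<\gamma$. Then there are invertible $d\times d$ matrices $H_1,\dots,H_C$ with*
$$\operatorname{mar}(H_1z,\dots,H_Cz)\ge\gamma'\qquad\text{for every }z\in\mathbb R^d\setminus\{0\}.$$
*They can be chosen diagonal if $\mathcal H=\mathcal H^d_{\rm diag}$, and positive definite if $\mathcal H=\mathcal H^d_{\rm sym}$.*

The conclusion concerns *every* direction $z$, because a lower bound on the margin passes to limits. This is what brings in the topology of the sphere. In the other direction, we build bundles from complex structures.

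**Lemma 4.** *Let $J_1,\dots,J_C$ be skew-symmetric orthogonal $d\times d$ matrices, and let $-1\le\mu<1$. Suppose $\langle J_iz,J_jz\rangle\le\mu\|z\|^2$ for all $z$ and all $i\ne j$. Then $\mathcal H^d_{\rm orth}$ has $\frac{1-\mu}{3+\mu}$-separation power over $\mathcal G_C$.*

### 3.2 The Separation Power of Sheaves with a Margin

We now revisit the hierarchy of [4].

**Symmetric and diagonal.** For these classes, increasing the width does not help.

**Proposition 5.** *For every $d$ and every $\gamma>0$, the class $\mathcal H^d_{\rm sym}$ lacks $\gamma$-separation power over $\mathcal G_C$ for $C\ge2$, and $\mathcal H^d_{\rm diag}$ lacks it for $C\ge3$.*

**Orthogonal and general invertible.** Here the outcome depends on the width modulo four.

**Theorem 6.** *We have $\gamma_d(C)>0$ if and only if $C=2$, or $C=3$ and $d$ is even, or $d$ is divisible by $4$.*

In particular, $O(2)$-bundles separate four classes [4, Proposition 13], but cannot do so with a uniform margin. Among the widths $1\le d\le5$ used in the experiments of [4], only $d=4$ guarantees a margin for four or more classes. Large margins depend on higher powers of two.

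**Theorem 7.** *The following hold for all $d$ and $C$.*

1. *$\gamma_d(C)\le\frac{C}{3C-4}$, with equality if $C\le\rho(d)$ or $C=2$.*
2. *If $C\ge4$ and $C>\rho(d)$, then $\gamma_d(C)\le\frac13$, with equality if $C\le2\rho(d)-2$.*
3. *If $d\equiv2\pmod4$, then $\gamma_d(3)=\frac12$.*

The value $C/(3C-4)$ is the optimal margin of $C$ freely placed points, found by Forster et al. [12]. Free points attain it in dimension $C$. Sheaf diffusion needs $d\ge2^{(C-2)/2}$ to achieve any margin above $1/3$ for $C\ge4$. The constant $1/3$ is the exact threshold for this exponential cost.

**Proposition 8.** *For every $0<\gamma<1/3$ there is $K$ such that, for every $C$, some $d\le C^K$ has $\gamma_d(C)\ge\gamma$.*

Every lower bound in this paper is attained by path-independent $O(d)$-bundles. Hence, wherever we determine $\gamma_d(C)$, general invertible maps do no better than orthogonal ones.

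> **Summary:** A uniform margin for four or more classes exists exactly when $4\mid d$. It exceeds $1/3$ exactly when $S^{d-1}$ carries $C-1$ independent vector fields.

## 4 Separating Many Classes with Narrow Stalks

The bundles of Section 3 use only a $\rho(d)$-dimensional space of matrices. This limits them through the following packing bound.

**Proposition 9.** *If $p_1,\dots,p_C\in\mathbb R^r$ have $\operatorname{mar}\ge\gamma>0$, then $C\le(1+\gamma^{-1/2})^r$. If $r\ge3$, then also $C\le K_r\gamma^{-(r-2)/2}$, where $K_r$ depends only on $r$.*

By Lemma 3, this applies to all invertible sheaves with $r=d$. For the bundles of Section 3, it applies with $r=\rho(d)=O(\log d)$. Theorem 7 might suggest that $\rho(d)$ is the true effective dimension. We show that this is false at small margins. Adams' theorem restricts linear spaces of matrices, whereas a finite set with well-conditioned differences is enough.

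**Lemma 10.** *Let $A_1,\dots,A_C\in\mathbb C^{m\times m}$ satisfy $\|A_i\|\le1$ and $\sigma_{\min}(A_i-A_j)\ge\delta>0$ for $i\ne j$. Then $\gamma_{4m}(C)\ge\delta^2/8$.*

**Fixed width.** The division algebras used in space-time coding [10] provide such sets.

**Theorem 11.** *For every $d$ divisible by $4$ there are $a_d,b_d>0$ such that, for all $C$,*
$$a_d\,C^{-4/d}\ \le\ \gamma_d(C)\ \le\ b_d\,C^{-2/(d-2)}.$$
*Moreover, $\gamma_4(C)=\Theta(C^{-1})$ and $\gamma_8(C)=\Theta(C^{-1/3})$.*

As $\gamma\to0$, the number of separable classes is therefore $\gamma^{-\Theta(d)}$, even when $\rho(d)=4$.

**Growing width.** The proof of Theorem 11 controls singular values through determinants, and so loses a factor exponential in $d$. Avoiding this loss needs a different construction, which is our main technical result.

**Theorem 12.** *For every sufficiently large $m$ there are $2^{\lfloor\sqrt m/50\rfloor}$ real symmetric $m\times m$ matrices of norm at most $1$ whose pairwise differences all satisfy $\sigma_{\min}\ge m^{-15}/8$.*

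The matrices are indexed by binary words. We start from diagonal matrices of hash values, so the difference of two of them vanishes on only a few coordinates. A weak dense coupling then repairs these coordinates at second order. Contributions of opposite signs could cancel in this repair. We prevent this by designing the diagonal so that the dominant contributions all come from the first position where the two words differ, and hence share one sign.

**Corollary 13.** *For every sufficiently large $d$ divisible by $4$,*
$$\gamma_d(C)\ge d^{-30}\qquad\text{whenever }C\le2^{\lfloor\sqrt d/100\rfloor}.$$
*Thus margin $(\log C)^{-O(1)}$ is attained with width $O(\log^2C)$. Any such margin requires width $\Omega(\log C/\log\log C)$.*

We have not optimised the constants.

> **Summary:** A margin above $1/3$ requires width exponential in $C$. Polynomial width suffices for any fixed margin below $1/3$, and polylogarithmic width suffices for an inverse polylogarithmic margin.

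## 5 Related Work, Discussion, and Conclusion

**Separation by sheaf diffusion.** Our setting and the use of class-dependent transport maps come from Bodnar et al. [4], whose orthogonal construction uses complex numbers and quaternions. Gillespie et al. [13] extend the separation analysis of special orthogonal sheaves. Hume and Liò [16] consider higher-order message passing, and Bourgerie et al. [5] obtain separation at a non-linear equilibrium. Other recent works analyse the harmonic space through index theory [7] and quiver representations [8]. To our knowledge, a margin uniform over graphs and initial conditions has not been studied.

**Margins and packings.** The upper bound in Theorem 7(1) is that of Forster et al. [12], transferred to sheaves by Lemma 3. The passage from a simplex to a cross-polytope in Theorem 7 parallels Rankin's theorem on spherical codes [21]. The second part of Proposition 9 adapts an argument of Dudley [9]. Simplices in Hurwitz–Radon spaces also underlie the equi-isoclinic subspaces of Lemmens and Seidel [18] and Fickus et al. [11]. There, exact optimality forces the Hurwitz–Radon equations. Our matrices need not be orthogonal or satisfy any equation, so the obstruction has to come from topology.

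**Space-time codes and fingerprinting.** The smallest singular value of codeword differences is a design criterion in wireless communication [22], and Theorem 11 uses the lattices of Elia et al. [10]. Theorem 12 borrows from communication complexity the idea of locating the first difference of two words by hashing their prefixes [19]. We know of no earlier family of $\exp(m^{\Omega(1)})$ square contractions whose differences have polynomially bounded inverses.

**Limitations.** Our results concern the worst case and infinite time, and do not predict the accuracy of trained models. The upper bounds use trees with nodes of large degree. On graphs with cycles, non-trivial holonomy can shrink the harmonic space and escape our argument, although path-independent models such as [3] do not have this option. Three quantitative questions remain open:

- the exact exponent in Theorem 11 for $d\ge12$;
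- the gap between the two widths in Corollary 13;
- whether a fixed margin below $1/3$ requires polynomial width.

**Conclusion.** Asking for a margin changes the role of stalk width in sheaf diffusion. The power of two dividing the width decides whether a margin exists and whether it can exceed $1/3$. Once $4\mid d$, narrow stalks can hold very many classes at a small margin.

## A Harmonic Space Proofs

The function $\operatorname{mar}$ is continuous on tuples of non-zero vectors, and it is unchanged when each vector is scaled by a positive number. It is also unchanged by linear isometric embeddings, since $w$ can be projected onto the span of the vectors.

**Proof of Lemma 3.** Choose $N$ with $N^{-1/2}\le\gamma-\gamma'$. Take a path $v_1,\dots,v_C$ with $c(v_j)=j$, and attach to each $v_j$ exactly $N$ leaves of every class. Let $\mathcal F\in\mathcal H$ be a sheaf on this tree as in Definition 2.

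The restriction maps are invertible, so every $z\in\mathbb R^d$ at $v_1$ extends uniquely to a global section, by applying $\mathcal F_{u\trianglelefteq e}^{-1}\mathcal F_{v\trianglelefteq e}$ along the edges. Hence
$$\ker\Delta_{\mathcal F}=\{(H_vz)_{v\in V}:z\in\mathbb R^d\},$$
where $H_v$ is $D_v^{1/2}$ times a product of these maps. Each $H_v$ is invertible. It is diagonal for a diagonal sheaf, and equals $D_v^{1/2}$ for a symmetric one. Put $H_j=H_{v_j}$.

The diffusion limit is $X_v=H_vZ$, where $Z\in\mathbb R^{d\times f}$ is a surjective linear function of the initial condition. So $(H_vZ)_v$ has margin $\gamma$ for a dense set of $Z$. Fix such a $Z$, with classifiers $(W_i,b_i)$.

We first bound the biases. Put $\tilde X_v=D_v^{-1/2}X_v$, so that
$$\|X_v\|^2=\sum_{e}\|\mathcal F_{v\trianglelefteq e}\tilde X_v\|^2.$$
If a leaf $u$ is joined to $v$ by $e$, then $\|X_u\|=\|\mathcal F_{u\trianglelefteq e}\tilde X_u\|=\|\mathcal F_{v\trianglelefteq e}\tilde X_v\|$. The squared norms of the leaves attached to $v$ therefore sum to at most $\|X_v\|^2$.

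Let $r=\min_j\|X_{v_j}\|$. A node $v_j$ attaining this minimum has, in every class, a leaf of norm at most $r/\sqrt N$. The $i$-th classifier is positive on such a leaf of class $i$ and negative on such a leaf of another class. This gives $|b_i|\le r/\sqrt N$, and hence
$$y_{ij}\langle W_i,H_jZ\rangle\ \ge\ \gamma\|H_jZ\|-r/\sqrt N\ \ge\ \gamma'\|H_jZ\|\qquad\text{for all }i,j.$$

Thus $\operatorname{mar}(H_1Z,\dots,H_CZ)\ge\gamma'$ on a dense set, and by continuity for all $Z\ne0$. Take $Z$ with first column $z$ and all other columns zero. ∎

**Lemma 14.** *Let $\gamma>0$, and suppose $P_i,Q_i\in O(d)$ satisfy $y_{ij}\langle Q_iz,P_jz\rangle\ge\gamma\|z\|^2$ for all $z$ and all $i,j\le C$. Then path-independent $O(d)$-bundles have $\gamma$-separation power over $\mathcal G_C$.*

*Proof.* Set $\mathcal F_{v\trianglelefteq e}=P_{c(v)}^\top$. The transport from $v$ to $u$ along any path is $P_{c(u)}P_{c(v)}^\top$. Since the graph is connected, the diffusion limit is $X_v=\sqrt{\deg v}\,P_{c(v)}Z$, and $Z\ne0$ outside a proper subspace of initial conditions. Take $W_i=Q_iZ/\|Z\|$ and $b_i=0$. Summing the hypothesis over the columns of $Z$ gives
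$$y_{i,c(v)}\langle W_i,X_v\rangle\ge\gamma\sqrt{\deg v}\,\|Z\|=\gamma\|X_v\|.\qquad∎$$

**Proof of Lemma 4.** Put $s=2/(3+\mu)\in(1/2,1]$ and
$$P_i=\sqrt{1-s}\,I+\sqrt s\,J_i,\qquad Q_i=-\sqrt{1-s}\,I+\sqrt s\,J_i.$$
Since $\langle z,J_iz\rangle=0$, these matrices are orthogonal and
$$\langle Q_iz,P_jz\rangle=(s-1)\|z\|^2+s\langle J_iz,J_jz\rangle.$$
For unit $z$ and $i=j$, this equals $2s-1=\frac{1-\mu}{3+\mu}$. For $i\neq j$, it is at most $s(1+\mu)-1=-\frac{1-\mu}{3+\mu}$. Apply Lemma 14. ∎

## B Proofs for the Separation Power with a Margin

**Lemma 15.** *If unit vectors $u_1,\dots,u_C\in\mathbb R^{\rho(d)-1}$ have pairwise inner products at most $\mu<1$, then $\gamma_d(C)\ge\frac{1-\mu}{3+\mu}$.*

*Proof.* The matrices $J_i=\sum_a(u_i)_a\Gamma_a$ are skew-symmetric. Anticommutation gives $\langle J_iz,J_jz\rangle=\langle u_i,u_j\rangle\|z\|^2$, which for $i=j$ shows that they are orthogonal. Apply Lemma 4. ∎

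The upper bounds rest on one inequality. Suppose $\operatorname{mar}(p_1,\dots,p_C)\ge\gamma$, and let $a\in\mathbb R^C$ satisfy $a_i\ge0\ge a_j$ for some $i$ and all $j\ne i$. Pairing with the optimal $w$ for class $i$ gives
$$\Big\|\sum_ja_jp_j\Big\|\ \ge\ \gamma\sum_j|a_j|\,\|p_j\|.\tag{1}$$

**Proof of Proposition 5.** Suppose otherwise, and take the matrices of Lemma 3. By (1), $H_iz$ is never a positive multiple of $H_jz$ for $i\ne j$ and $z\ne0$.

In the symmetric case, $H_2^{-1}H_1$ is similar to a positive definite matrix. So $H_1z=\lambda H_2z$ for some $z\ne0$ and $\lambda>0$, a contradiction.

In the diagonal case, let $z$ be a coordinate vector. Then $H_1z,H_2z,H_3z$ are non-zero multiples of $z$, and two of the multiples have the same sign. This is again a contradiction. ∎

**Proof of Theorem 6.** *Sufficiency.* For $C=2$, Lemma 14 with $P_i=Q_i=(-1)^iI$ gives margin $1$.

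For $C=3$ and even $d$, take
$$P_j=Q_j=\cos(2\pi j/3)\,I+\sin(2\pi j/3)\,\Gamma_1.$$
Then $\langle Q_iz,P_jz\rangle=-\frac12\|z\|^2$ for $i\ne j$, which gives margin $1/2$.

If $4\mid d$, then $\rho(d)-1\ge3$, and Lemma 15 applies to any $C$ distinct unit vectors.

*Necessity.* Suppose $C\ge3$ and $\gamma_d(C)>0$, and take the matrices of Lemma 3. Put $r=\min(C-1,3)$, and let $a\in\mathbb R^C\setminus\{0\}$ be supported on $\{1,\dots,r\}$.

Since $r\le3$, one of $\pm a$ has at most one positive entry. Inequality (1) applies to this vector, with $i$ the index of its positive entry, or $i=C$ if it has none. Hence $\sum_ja_jH_jz\ne0$ for all $z\ne0$.

Every non-trivial combination of $H_1,\dots,H_r$ is therefore invertible, and Adams' theorem gives $\rho(d)\ge r$. Finally, $\rho(d)\ge2$ means that $d$ is even, and $\rho(d)\ge3$ means that $4\mid d$. ∎

**Lemma 16.** *Let $\gamma=\operatorname{mar}(p_1,\dots,p_C)>0$. Then $\gamma\le\frac C{3C-4}$. If the vectors are linearly dependent, then $\gamma\le\max\{\frac13,\frac1{C-1}\}$.*

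*Proof.* We may assume $\|p_j\|=1$. The first bound is from [12], and we include a short argument. The matrix $O=I-\frac2C\mathbf 1\mathbf 1^\top$ is orthogonal, so $\sum_i\|\sum_jO_{ij}p_j\|^2=C$. Each row of $O$ has the sign pattern required in (1), and has $\ell_1$-norm $(3C-4)/C$. Hence $\gamma(3C-4)/C\le1$.

Now suppose $\sum_ja_jp_j=0$ with $a\ne0$.

If $a$ does not have entries of both signs, assume $a\ge0$ and let $a_i$ be a smallest entry. Apply (1) with coefficient $0$ at $i$ and $-a_j$ at each $j\ne i$. This gives $a_i\ge\gamma\sum_{j\ne i}a_j$. The sum is positive and at least $(C-1)a_i$, so $\gamma\le1/(C-1)$.

Otherwise, rescale the relation to
$$p:=\sum_{i\in A}\alpha_ip_i=\sum_{j\in B}\beta_jp_j,$$
with $A,B$ disjoint, all coefficients positive, and $1=\sum\alpha_i\le\sum\beta_j$. Using the second expression for $p$, inequality (1) gives $\|p_i-2p\|\ge3\gamma$ for each $i\in A$. Using the first,
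$$9\gamma^2\le\sum_{i\in A}\alpha_i\|p_i-2p\|^2=1-4\|p\|^2+4\|p\|^2=1.\qquad∎$$

**Proof of Theorem 7.** Lemmas 3 and 16 give $\gamma_d(C)\le C/(3C-4)$.

Suppose $C>\rho(d)$ and $\gamma_d(C)>0$. By Adams' theorem, some non-trivial combination of the matrices of Lemma 3 annihilates a vector $z\neq0$. The vectors $H_jz$ are then dependent, so Lemma 16 gives $\gamma_d(C)\le\max\{1/3,1/(C-1)\}$. This proves all the upper bounds.

If $C\le\rho(d)$, apply Lemma 15 to a regular simplex. Here $\mu=-1/(C-1)$, which gives margin $C/(3C-4)$. If $C\le2\rho(d)-2$, apply it to $C$ vertices of a cross-polytope. Here $\mu=0$, which gives margin $1/3$. The remaining lower bounds were obtained in the proof of Theorem 6. ∎

**Proof of Proposition 8.** Put $\mu=(1-3\gamma)/(1+\gamma)\in(0,1)$, so that $\frac{1-\mu}{3+\mu}=\gamma$. Let $r=\lceil4\mu^{-2}\ln C\rceil$, and draw $C$ independent uniform vectors from $\{\pm r^{-1/2}\}^r$. By Hoeffding's inequality, a given pair has inner product above $\mu$ with probability at most $e^{-r\mu^2/2}\le C^{-2}$. So some choice has no such pair. Since $\rho(2^r)\ge r+1$, Lemma 15 applies with $d=2^r\le2C^{3/\mu^2}$. ∎

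## C Proofs for Narrow Stalks

**Proof of Proposition 9.** Assume $\|p_i\|=1$, and choose $\|w_i\|\le1$ with $y_{ij}\langle w_i,p_j\rangle\ge\gamma$. We use the inequality $\|a+b\|^2\ge4\langle a,b\rangle$ twice.

For $i\ne j$ we have $\langle p_i-p_j,w_i-w_j\rangle\ge4\gamma$. So the points $p_i+w_i$ are at mutual distance at least $4\sqrt\gamma$ in the ball of radius $2$. Comparing volumes gives the first bound.

For the second, note that some signed coordinate vector $e$ satisfies $\langle e,p_i\rangle\ge r^{-1/2}$ for at least $C/(2r)$ indices. Keep only these indices. We may assume that there are at least two, since otherwise $C\le2r$. Write
$$p_i/\langle e,p_i\rangle=e+q_i,\qquad q_i\perp e,\quad\|q_i\|\le\sqrt r.$$
Then $\langle w_i,q_i-q_j\rangle\ge2\gamma$ for $j\ne i$. The same inequality holds for the normalised projection $\nu_i$ of $w_i$ onto $e^\perp$.

Choose $t_i\ge1$ with $\|q_i+t_i\nu_i\|=\sqrt r+1$. Since $\langle q_i-q_j,t_i\nu_i-t_j\nu_j\rangle\ge4\gamma$, the points $q_i+t_i\nu_i$ are at mutual distance at least $4\sqrt\gamma$. They lie on a sphere of dimension $r-2$ and radius $\sqrt r+1$, so there are $O_r(\gamma^{-(r-2)/2})$ of them. ∎

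**Proof of Lemma 10.** Identify $\mathbb R^{4m}$ with $\mathbb C^m\oplus\mathbb C^m$, and let $J$ be multiplication by $\sqrt{-1}$. Define the real-linear maps
$$S_i(u,v)=(A_i\bar v,\,-A_i^\top\bar u).$$
They anticommute with $J$, and they are skew-symmetric because $\bar u^\top A_i\bar v=\bar v^\top A_i^\top\bar u$. A square matrix and its transpose have the same singular values, so $\|S_i\|\le1$ and $\sigma_{\min}(S_i-S_j)\ge\delta$. Put
$$J_i=(I+S_i)(I-S_i)^{-1}J=(I+S_i)\,J\,(I+S_i)^{-1}.$$
The first expression is a Cayley transform times $J$, so $J_i$ is orthogonal. The second gives $J_i^2=-I$, so $J_i$ is also skew-symmetric. Moreover,
$$J_i-J_j=2(I-S_i)^{-1}(S_i-S_j)(I-S_j)^{-1}J.$$
Skew-symmetry gives $\|I-S_i\|\le\sqrt2$, and hence $\sigma_{\min}(J_i-J_j)\ge\delta$. Equivalently, $\langle J_iz,J_jz\rangle\le(1-\delta^2/2)\|z\|^2$. Lemma 4 now gives margin $\delta^2/(8-\delta^2)\ge\delta^2/8$. ∎

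**Proof of Theorem 11.** The upper bound follows from Lemma 3 and Proposition 9.

For $d\in\{4,8\}$ we have $\rho(d)=d$. The unit sphere of $\mathbb R^{d-1}$ contains $C$ points at mutual distance $\Omega(C^{-1/(d-2)})$, so Lemma 15 gives the matching lower bound.

For general $d=4m$, we use the following result of Elia et al. [10, Sections II-D and III]: for every $m$, there is a free abelian subgroup of $\mathbb C^{m\times m}$ of rank $2m^2$ in which every non-zero element has $|\det|\ge1$.

Fix a basis of this subgroup, and take all combinations with coefficients in $\{0,\dots,R-1\}$, where $R=\lceil C^{1/(2m^2)}\rceil$. This gives at least $C$ matrices of norm at most $KR$, with $K$ depending only on $m$. A difference of two of them has norm at most $2KR$ and $|\det|\ge1$, so its smallest singular value is at least $(2KR)^{1-m}$.

After division by $KR$, Lemma 10 applies with $\delta=(2KR)^{-m}=\Omega_m(C^{-1/(2m)})$. The resulting margin is $\Omega_m(C^{-1/m})=\Omega_d(C^{-4/d})$. ∎

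**Proof of Theorem 12.** Throughout, $m$ is sufficiently large. Set
$$n=\lfloor\sqrt m/50\rfloor,\quad s=\lfloor m/n\rfloor,\quad k=\lceil2n/\log_2m\rceil,\quad q=m^2,\quad\kappa=m^{-4}.$$
Then $s\ge50\sqrt m-1$, $k\le s/400$ and $4^n\le m^k\le4^nm$. Partition $\{1,\dots,m\}$ into blocks $B_1,\dots,B_n$, each of size at least $s$. The matrices will be indexed by $x\in\{0,1\}^n$, and we write $x_{<b}=(x_1,\dots,x_{b-1})$.

*Step 1: hash functions.* For each $b$ and each $j\in B_b$, choose independent uniformly random functions
$$g_j:\{0,1\}^n\to\{0,\dots,q-1\},\qquad h_j:\{0,1\}^{b-1}\to\{0,\dots,q-1\}.$$
For words $x\ne x'$ that first differ at position $\beta$, consider the two collision sets
$$\{j:g_j(x)=g_j(x')\},\qquad K=\bigcup_{b>\beta}\{j\in B_b:h_j(x_{<b})=h_j(x'_{<b})\}.$$
In both cases the two arguments differ, so each eligible index belongs to the set independently with probability $1/q$. Each set therefore has size at least $k$ with probability at most $\binom mkq^{-k}\le m^{-k}\le4^{-n}$. There are fewer than $4^n/2$ unordered pairs of words. So we can fix the functions such that both sets have fewer than $k$ elements for every pair.

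*Step 2: a coupling matrix.* We claim that there is $R\in\mathbb R^{m\times m}$ such that, for all $b$ and all index sets $S,S'$ of size at most $k$, its submatrices satisfy
$$R_{S,B_b}R_{S,B_b}^\top\succeq0.81\,s\,I,\qquad\|R_{S,S'}\|^2\le0.0225\,s,\qquad\|R\|^2\le9m.\tag{2}$$
It suffices to consider sets of size exactly $k$. Take $R$ with independent standard Gaussian entries. By [6, Theorem II.13], for an $a\times a'$ Gaussian matrix with $a\ge a'$, each of the events
$$\sigma_{\max}>\sqrt a+\sqrt{a'}+t,\qquad\sigma_{\min}<\sqrt a-\sqrt{a'}-t$$
has probability at most $e^{-t^2/2}$.

Use $t=\sqrt s/20$, and note that $\sqrt k\le t$. Each condition in (2) then fails with probability at most $e^{-s/800}\le2e^{-0.0625\sqrt m}$. The number of conditions is at most
$$3m^{2k}\le3m^216^n\le3m^2e^{0.056\sqrt m}.$$
A union bound proves the claim.

*Step 3: the matrices.* Let $\Lambda_x$ and $U_x$ be the diagonal matrices whose entries at $j\in B_b$ are
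$$(\Lambda_x)_{jj}=g_j(x)+2q\,x_b+(m+3)q\,h_j(x_{<b}),\qquad(U_x)_{jj}=x_b.$$
Define
$$A_x=\Lambda_x+\kappa\,(RU_x+U_xR^\top).$$
This matrix is symmetric. The first term has norm at most $(m+3)q^2-1$ and the second at most $1$, so $\|A_x\|\le2m^5$.

Fix $x\ne x'$, first differing at position $\beta$. By symmetry, assume $x_\beta=1$ and $x'_\beta=0$. Write
$$T=A_x-A_{x'}=\Lambda+\kappa E,\qquad E=RU+UR^\top,$$
where $\Lambda=\operatorname{diag}(\lambda_j)$ has integer entries and $U=\operatorname{diag}(u_j)$ has entries in $\{0,\pm1\}$. By (2), $\|E\|\le6\sqrt m$.

For each $j$, exactly one of the following holds.

- (a) The two values of $h_j$ differ. Then $|\lambda_j|>mq$.
- (b) The two values of $h_j$ agree and $u_j\ne0$. Then $q<|\lambda_j|<3q$, and $\lambda_j$ has the sign of $u_j$.
- (c) The two values of $h_j$ agree and $u_j=0$. Then $\lambda_j=g_j(x)-g_j(x')$.

Let $S=\{j:\lambda_j=0\}$, and let $N$ be its complement. Every $j\in S$ is of type (c). Hence $u_j=0$ on $S$, and $|S|<k$ by Step 1. It follows that
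$$T_{SS}=0,\qquad T_{SN}=\kappa F,\qquad\text{where }F=E_{SN}=R_{SN}U_{NN}.$$
The non-zero $\lambda_j$ are integers, so $\|\Lambda_{NN}^{-1}\|\le1$. Since $\kappa\|E\|\le1/2$, the block $T_{NN}$ is invertible and
$$\|T_{NN}^{-1}\|\le2,\qquad\|T_{NN}^{-1}-\Lambda_{NN}^{-1}\|\le2\kappa\|E\|.\tag{3}$$
If $S$ is empty, this already gives $\sigma_{\min}(T)\ge1/2$. Assume from now on that it is not.

*Step 4: the second-order term is definite.* Let $r_j\in\mathbb R^S$ be column $j$ of $R$ restricted to the rows in $S$. Then
$$F\Lambda_{NN}^{-1}F^\top=\sum_{j:\,u_j\ne0}\lambda_j^{-1}\,r_jr_j^\top.$$
Blocks before $B_\beta$ do not contribute, because $u_j=0$ there. The remaining indices fall into three groups.

- Every $j\in B_\beta$ is of type (b) with $u_j=1$, because $x_{<\beta}=x'_{<\beta}$. So $\lambda_j^{-1}>1/(3q)$.
- A contributing index in $K$ is of type (b), so $|\lambda_j^{-1}|<1/q$. There are fewer than $k$ such indices.
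- Every other contributing index is of type (a), so $|\lambda_j^{-1}|<1/(mq)$.

Applying the three bounds in (2) to these three groups gives
$$F\Lambda_{NN}^{-1}F^\top\succeq\frac{0.27\,s-0.0225\,s-9}{q}\,I\succeq\frac2q\,I.$$
By (3), replacing $\Lambda_{NN}^{-1}$ with $T_{NN}^{-1}$ changes the left side in norm by at most
$$2\kappa\|E\|^3\le432\,m^{-5/2}\le1/q.$$
The Schur complement $Y=-\kappa^2FT_{NN}^{-1}F^\top$ therefore satisfies
$$Y\preceq-(\kappa^2/q)\,I=-m^{-10}I.$$

*Step 5: conclusion.* Put $M=\kappa FT_{NN}^{-1}$, so that $\|M\|\le1$. Listing the indices of $N$ first,
$$T=\begin{pmatrix}I&0\\M&I\end{pmatrix}\begin{pmatrix}T_{NN}&0\\0&Y\end{pmatrix}\begin{pmatrix}I&M^\top\\0&I\end{pmatrix}.$$
The inverses of the outer factors have norm at most $2$, and the inverse of the middle factor has norm at most $m^{10}$. Hence $\sigma_{\min}(T)\ge m^{-10}/4$. The $2^n$ matrices $A_x/(2m^5)$ have the required properties. ∎

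**Proof of Corollary 13.** Apply Theorem 12 and Lemma 10 with $m=d/4$. For $C\le2^{\lfloor\sqrt d/100\rfloor}$, this gives
$$\gamma_d(C)\ge m^{-30}/512\ge d^{-30}.$$
For large $C$, we may take $d=10^4\lceil\log_2C\rceil^2$.

Conversely, Lemma 3 and Proposition 9 show that margin $\gamma$ requires $d\ge\log C/\log(1+\gamma^{-1/2})$. For $\gamma\ge(\log C)^{-O(1)}$, this is $\Omega(\log C/\log\log C)$. ∎
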